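\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Price of an Unknown Horizon \\ for Biogas Production at Start-up}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what fraction of the optimal biogas production of a chemostat a single control can guarantee for all time horizons at once. The maximal dilution rate is assumed large enough to steer the substrate. For Monod growth, a fixed initial substrate level and a relative inoculum $z_0\to0$, we show that the best fraction is asymptotic to $e/\log\log(1/z_0)$, whatever the parameters. An explicit autonomous feedback attains this value asymptotically, whereas the most rapid approach to a fixed set-point guarantees at most a positive power of $z_0$. For each fixed growth function in a general Lipschitz class, the best fraction is at least of order $\log\log(1/z_0)/\log(1/z_0)$, and no larger order is valid for the whole class. Finally, for small $z_0$, there is a positive bound depending on $z_0$ alone for concave increasing functions of the substrate, but none for the whole class. This last fact contradicts an earlier sub-optimality estimate.
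\end{abstract}

\section{Introduction}

An anaerobic digester is often started with far fewer microorganisms than it can sustain. Feeding the reactor then raises the substrate concentration and may speed up growth, but it also washes out part of the inoculum. Whether this loss is repaid in biogas depends on how long the process will run, which the operator may not know.

For a known horizon, the maximization of biogas production in the chemostat model \cite{HLRS} goes back to Stamatelatou et al.\ \cite{SLTPPS}. Ghouali et al.\ \cite{GSH} solved it on the invariant manifold $\{z=1\}$, where $z=x/(s_{in}-s)$ is the ratio of the biomass to the depletion of the substrate. There, one feedback is optimal for every horizon. Away from this manifold, Haddon and Hermosilla \cite{HH} construct a family of bang-singular extremals and, for a given horizon, select the optimal one by a fixed point equation.

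The closest work to ours is that of Haddon, Ram\'irez and Rapaport \cite{HRR}, which extends \cite{HHRR}. They propose most rapid approach feedbacks that do not depend on the horizon. When $z$ starts from $z_0<1$, their estimates assert that these feedbacks yield at least the fraction $z_0$ of the optimal production, for every horizon. This fraction is very small at start-up, and it is natural to ask how much of the loss is really due to not knowing the horizon.

In this article we study the largest fraction $R^*$ that one control can guarantee for all horizons. To our knowledge, this quantity has not been considered for the chemostat. We work under Assumptions \ref{as:mu} and \ref{as:umax} below, and we write $L=\log(1/z_0)$. When $z_0\to0$, with all other data fixed, we obtain the following.
\begin{itemize}
\item[-] Suppose that, between the initial and the inflow concentrations, the growth rate at zero biomass is largest only at the inflow concentration, with a contact of order $k$. Then
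\[
R^*\sim\Big(\frac{e}{\log L}\Big)^{1/k},
\]
and an explicit feedback, independent of the horizon and of the initial condition, is asymptotically optimal (Propositions \ref{pr:upper} and \ref{pr:main}). For the Monod function $k=1$, while the feedback of \cite{HRR} guarantees at most a positive power of $z_0$ (Proposition \ref{pr:set}).
\item[-] For any growth function, $R^*$ is at least of order $(\log L)/L$, and no larger order holds for all of them (Proposition \ref{pr:general}).
\end{itemize}
We also look for bounds that depend only on $z_0$. For concave non-decreasing functions of the substrate and $z_0\leqslant1/10$, we prove that $R^*\geqslant1/(2000\log(3+L))$ (Proposition \ref{pr:concave}). Without concavity, $R^*$ can be arbitrarily small for any given $z_0\leqslant e^{-5}$ (Proposition \ref{pr:none}). The estimate of \cite{HRR} therefore does not hold in its stated generality, and our proofs do not use it.

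The criterion is the competitive ratio of online computation \cite{BEY}. After linearization and in logarithmic scale, our problem resembles the capital investment and multislope ski rental problems \cite{ABFFLR,LPR}, with a difference of costs in place of their quotient. Our upper bound uses the classical device of averaging over the choices of the adversary \cite{BEY}; see \cite{LS} for random horizons in online learning. The variable $z$ and the most rapid approach feedbacks are taken from \cite{HRR}.

Section \ref{sec:prelim} sets up the problem and relates it to a linearized one. Section \ref{sec:sharp} proves the sharp asymptotics and Section \ref{sec:general} the general bounds. Section \ref{sec:appli} treats the usual growth functions, and two examples are built in the Appendix.

\section{Preliminaries}\label{sec:prelim}

With a yield coefficient normalized to 1, the concentrations $s$ of substrate and $x$ of biomass satisfy
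\begin{equation}\label{eq:model}
\dot s=u(s_{in}-s)-\mu(s,x)x,\qquad \dot x=(\mu(s,x)-u)x .
\end{equation}
A control is a measurable function $u:[0,\infty)\to[0,u_{\max}]$. We set $z=x/(s_{in}-s)$ and
\[
\Delta=\{(s,x): s\geqslant0,\ x\geqslant0,\ 0<s+x\leqslant s_{in}\}.
\]
The next two assumptions hold throughout.

\begin{assumption}\label{as:mu}
The function $\mu$ is bounded and locally Lipschitz on $\Delta$. It vanishes for $s=0$ and is positive for $s>0$.
\end{assumption}

\begin{assumption}\label{as:umax}
One has $u_{\max}>\sup\{\mu(s,x)z:(s,x)\in\Delta,\ s<s_{in}\}$.
\end{assumption}

The initial condition is given by $s_0\in(0,s_{in})$ and $z_0\in(0,1)$. We put $y_0=s_{in}-s_0$, so that $x_0=z_0y_0$. The production up to time $T$ and its optimal value are
\[
J(T,u)=\int_0^T\mu(s,x)x\,dt,\qquad V(T)=\sup_uJ(T,u).
\]

\begin{defn}
The \emph{guaranteed ratio} of a control and the \emph{best guaranteed ratio} are
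\[
R(u)=\inf_{T>0}\frac{J(T,u)}{V(T)},\qquad R^*=\sup_uR(u).
\]
The guaranteed ratio of a feedback is that of the control it generates.
\end{defn}

With $m=s_{in}-s-x$ and $\lambda=\log(m/x)=\log((1-z)/z)$, system \eqref{eq:model} gives
\begin{equation}\label{eq:var}
\dot s=(u-\mu z)(s_{in}-s),\qquad \dot z=\mu z(1-z),\qquad \dot m=-um,\qquad \dot\lambda=-\mu .
\end{equation}
In particular, the trajectories stay in $\Delta$ and $z$ increases. For $s^*\in(0,s_{in})$, the most rapid approach feedback $\psi_{s^*}$ equals $u_{\max}$ if $s<s^*$, $\mu z$ if $s=s^*$, and $0$ if $s>s^*$. By Assumption \ref{as:umax}, it moves $s$ monotonically to $s^*$ and keeps it there. We fix a maximizer $\bar s\in(0,s_{in})$ of the steady state production $\mu(s,s_{in}-s)(s_{in}-s)$.

Except in Propositions \ref{pr:concave} and \ref{pr:none}, the data $\mu,s_{in},s_0,u_{\max}$ are fixed and $z_0=e^{-L}$ is small enough. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $z_0$, on time or on the control, and neither do the constants in $O(\cdot)$. We write $f\asymp g$ for $cg\leqslant f\leqslant Cg$.

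\subsection{The Linearized Problem}

Without biomass, $s_{in}-s$ would be the non-increasing function
\[
y(t)=y_0\exp\Big(-\int_0^tu\Big).
\]
On $[0,y_0]$ we define
\[
\nu(y)=\mu(s_{in}-y,0),\qquad \gamma=\max\nu,\qquad \gamma_-=\min\nu>0,\qquad \delta(y)=\gamma-\nu(y).
\]
To a control we associate
\[
Y(t)=\int_0^t\delta(y),\qquad p(t)=y(t)e^{-Y(t)},\qquad \tilde x(t)=z_0e^{\gamma t}p(t).
\]
Thus $\tilde x$ solves $\dot{\tilde x}=(\nu(y)-u)\tilde x$ with $\tilde x(0)=x_0$. Its production $\int_0^T\nu(y)\tilde x\,dt$ equals $z_0e^{\gamma T}G(T,u)$, where
\[
G(T,u)=\int_0^Te^{-\gamma(T-t)}\nu(y(t))p(t)\,dt .
\]
The following functions do not depend on $z_0$:
\[
W(T)=\sup_uG(T,u),\qquad P(T)=\sup_up(T),\qquad g(T)=\max_{0\leqslant b\leqslant y_0}be^{-T\delta(b)} .
\]
For $b\in(0,y_0]$, let $v_b$ be the control equal to $u_{\max}$ until $y=b$ and to $0$ afterwards. When $\delta(0)=0$ we set
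\[
Y_0=\frac1{u_{\max}}\int_0^{y_0}\frac{\delta(y)}{y}\,dy,
\]
which is finite since $\delta$ is Lipschitz.

\begin{lemma}\label{le:lin}
For all controls, all $\tau\geqslant0$, $T>0$ and $t\in[0,T]$,
\begin{enumerate}
\item[(a)] $P(t+\tau)\geqslant e^{-(\gamma-\gamma_-)\tau}P(t)$,
\item[(b)] $(1-e^{-\gamma_-T})p(T)\leqslant G(T,u)\leqslant\int_0^T\gamma e^{-\gamma(T-t')}p(t')\,dt'$,
\item[(c)] $G(T,u)/W(T)\geqslant(\gamma_-/\gamma)\,p(T)/P(T)$,
\item[(d)] $p(T)\leqslant e^{-Y(t)}g(T-t)$, and in particular $P\leqslant g$.
\end{enumerate}
If $\delta(0)=0$, the control $v_b$ gives
\begin{equation}\label{eq:vb}
p(t)\geqslant e^{-Y_0}be^{-t\delta(b)}\quad\text{for all }t\geqslant0,
\end{equation}
and hence $P\geqslant e^{-Y_0}g$.
\end{lemma}

\begin{proof}
For (a), continue any control by $0$ after time $t$. For (b), let $\Gamma(t)=\gamma t-Y(t)\geqslant\gamma_-t$. As $y$ is non-increasing,
\[
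e^{\gamma T}G(T,u)=\int_0^Ty\dot\Gamma e^\Gamma\,dt\geqslant y(T)(e^{\Gamma(T)}-1)=e^{\gamma T}p(T)(1-e^{-\Gamma(T)}).
\]
The upper bound in (b) comes from $\nu\leqslant\gamma$. Together with (a), it gives
\begin{equation}\label{eq:W}
W(T)\leqslant\int_0^T\gamma e^{-\gamma\tau}P(T-\tau)\,d\tau\leqslant\frac\gamma{\gamma_-}(1-e^{-\gamma_-T})P(T),
\end{equation}
and (c) follows. For (d), let $b$ minimize $\delta$ on $[y(T),y(t)]$. Then $y(T)\leqslant b$ and $Y(T)\geqslant Y(t)+(T-t)\delta(b)$. Finally, the first arc of $v_b$ contributes at most $Y_0$ to $Y$, and the second at most $t\delta(b)$.
\end{proof}

\subsection{Relation Between the Linearized and Original Problems}

We denote $T_1=L/(2\gamma)$.

\begin{lemma}\label{le:rel}
There is $\eta>0$ such that, if $z_0e^{\gamma T}\leqslant\eta$, then
\[
x(T)=\big(1+O(z_0e^{\gamma T})\big)\tilde x(T),\qquad J(T,u)=\big(1+O(z_0e^{\gamma T})\big)z_0e^{\gamma T}G(T,u).
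\]
In particular,
\begin{equation}\label{eq:ratio}
\frac{J(T,u)}{V(T)}=\big(1+O(\sqrt{z_0})\big)\frac{G(T,u)}{W(T)}\quad\text{for }0<T\leqslant T_1 .
\end{equation}
Moreover, $V(T)\leqslant Cz_0e^{\gamma T}P(T)$ for all $T>0$.
\end{lemma}

\begin{proof}
Since $m=(1-z_0)y$ and $x\geqslant z_0y$, we have
\begin{equation}\label{eq:s}
s_{in}-y-x\leqslant s\leqslant s_{in}-y .
\end{equation}
Hence $|\mu(s,x)-\nu(y)|\leqslant Kx$ for some constant $K>0$. Indeed, if $x\leqslant s_0/2$ then $s\geqslant s_0/2$ and we use the Lipschitz property, and otherwise we use boundedness.

Let $I(t)=\int_0^tx$ and $\tilde I(t)=\int_0^t\tilde x$. Then
\begin{equation}\label{eq:log}
|\log(x/\tilde x)|\leqslant KI .
\end{equation}
Thus $e^{-KI}\dot I\leqslant\tilde x$, which integrates to $e^{-KI}\geqslant1-K\tilde I$. As long as $K\tilde I<1$, we get
\begin{equation}\label{eq:frame}
1-K\tilde I\leqslant x/\tilde x\leqslant(1-K\tilde I)^{-1}.
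\end{equation}
Both $\tilde x(t)$ and $\tilde I(t)$ are $O(z_0e^{\gamma t})$, and $\mu(s,x)/\nu(y)=1+O(x)$. This proves the first assertions.

Next, let $X(t)=z_0e^{\gamma t}P(t)$. It is continuous, because the functions $p$ are uniformly Lipschitz. By Lemma \ref{le:lin}(a), $X(t+\tau)\geqslant e^{\gamma_-\tau}X(t)$, so that $\tilde I\leqslant X/\gamma_-$. Since $X(0)=x_0$ is small, there is $t_*$ with $X(t_*)=\gamma_-/(2K)$. Up to time $t_*$, \eqref{eq:frame} gives $x\leqslant2\tilde x$ and thus $V\leqslant CX$. For $T>t_*$, the flow rate $\mu x$ being bounded,
\[
V(T)\leqslant C(1+T-t_*)\leqslant Ce^{\gamma_-(T-t_*)}\leqslant CX(T).\qedhere
\]
\end{proof}

We now describe how a start-up control is continued once the biomass is no longer small. Let $x_c=\frac12\min(s_0,s_{in}-\bar s)$.

\begin{defn}
Let $v$ be a control that vanishes on $[T_1,\infty)$. Its \emph{completion} $\hat v$ equals $v$ until $x$ first reaches $x_c$, and follows $\psi_{\bar s}$ afterwards.
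\end{defn}

\begin{lemma}\label{le:comp}
There is a constant $A>1/(2\gamma)$ such that, for every such $v$ and its associated function $p$,
\[
\inf_{T\geqslant T_1}\frac{J(T,\hat v)}{V(T)}\geqslant c\min_{[T_1,AL]}\frac pP,\qquad R(\hat v)\geqslant c\min_{[0,AL]}\frac pP .
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the first time at which $x=x_c$. By Lemma \ref{le:rel}, $x$ and $I$ are $O(\sqrt{z_0})$ on $[0,T_1]$, so $\theta>T_1$. Before $\theta$, \eqref{eq:s} gives $s\geqslant s_0/2$, hence $\mu\geqslant\mu_-$ for a constant $\mu_->0$. Therefore $\dot x\geqslant\mu_-x$ on $[T_1,\theta)$. Since $x(T_1)\geqslant x_0e^{-u_{\max}T_1}$, we get $\theta\leqslant AL$ for a constant $A$. We also get $I(\theta)\leqslant I(T_1)+x_c/\mu_-\leqslant C$, so that $x\asymp\tilde x$ on $[0,\theta]$ by \eqref{eq:log}. For $T\in[T_1,\theta]$, Lemmas \ref{le:lin}(b) and \ref{le:rel} then yield
\[
J(T,\hat v)\geqslant cz_0e^{\gamma T}G(T,v)\geqslant cz_0e^{\gamma T}p(T)\geqslant c\,\frac{p(T)}{P(T)}\,V(T).
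\]
After $\theta$, the substrate stays between $\bar s$ and $s(\theta)\in[s_0/2,s_{in}-x_c]$, and $z\geqslant x_c/s_{in}$. The flow rate is thus bounded below by a positive constant, and for $T\geqslant\theta$
\[
J(T,\hat v)\geqslant J(\theta,\hat v)+c(T-\theta),\qquad V(T)\leqslant V(\theta)+C(T-\theta).
\]
As $p/P\leqslant1$, this proves the first inequality. The second follows by using \eqref{eq:ratio} and Lemma \ref{le:lin}(c) for $T\leqslant T_1$.
\end{proof}

\section{Small Inoculum and Best Guaranteed Ratio}\label{sec:sharp}

In this section, a small population grows fastest in the inflow medium, which can only be approached by washing the population out.

\begin{assumption}\label{as:k}
One has $\mu(s,0)<\mu(s_{in},0)$ for $s\in[s_0,s_{in})$, and there are $a>0$ and $k\geqslant1$ such that
\[
\mu(s_{in},0)-\mu(s_{in}-y,0)\sim ay^k\quad\text{as }y\to0^+ .
\]
\end{assumption}

Then $\gamma=\mu(s_{in},0)$ and $\delta(y)\asymp y^k$ on $(0,y_0]$. We first bound the ratio of every control, and then give a feedback that reaches the bound.

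\subsection{An Upper Bound for All Controls}

For $\varepsilon\in(0,y_0)$, we denote $\delta_\varepsilon=\min_{[\varepsilon,y_0]}\delta>0$.

\begin{lemma}\label{le:asym}
Under Assumption \ref{as:k}, $\liminf_{t\to\infty}\inf_uY(t)\geqslant Y_0$ and
\[
W(T)\sim P(T)\sim e^{-Y_0}(ekaT)^{-1/k}\quad\text{as }T\to\infty .
\]
\end{lemma}

\begin{proof}
If $y(t)\geqslant\varepsilon$, then $Y(t)\geqslant\delta_\varepsilon t$. Otherwise
\[
Y(t)\geqslant\int_0^t\delta(y)\frac u{u_{\max}}\geqslant\frac1{u_{\max}}\int_\varepsilon^{y_0}\frac{\delta(y)}y\,dy .
\]
Letting $t\to\infty$ and then $\varepsilon\to0$ proves the first claim.

For any $a'>0$, the maximum of $be^{-a'Tb^k}$ is $(eka'T)^{-1/k}$, and it is reached at $b=(ka'T)^{-1/k}$. The values $b\geqslant\varepsilon$ contribute at most $y_0e^{-\delta_\varepsilon T}$ to $g(T)$. Hence $g(T)\sim(ekaT)^{-1/k}$. The equivalent of $P$ follows from $P\geqslant e^{-Y_0}g$ and from Lemma \ref{le:lin}(d) with $t=\sqrt T$.

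Lemma \ref{le:lin}(b) gives $\liminf W/P\geqslant1$. In \eqref{eq:W}, the quotient $e^{-\gamma\tau}P(T-\tau)/P(T)$ tends to $e^{-\gamma\tau}$ and is at most $e^{-\gamma_-\tau}$. Dominated convergence gives $\limsup W/P\leqslant1$.
\end{proof}

The next result says that every control has the same finite budget to share among all the time scales.

\begin{proposition}\label{pr:upper}
Under Assumption \ref{as:k},
\begin{equation}\label{eq:budget}
\limsup_{\tau\to\infty}\ \sup_u\int_{2\tau}^\infty\Big(\frac{G(T,u)}{W(T)}\Big)^k\frac{dT}T\leqslant e .
\end{equation}
Consequently, $(R^*)^k\leqslant(e+o(1))/\log L$ as $z_0\to0$.
\end{proposition}

\begin{proof}
By Lemma \ref{le:lin}(b) and Jensen's inequality, $G(T,u)^k\leqslant\int_0^T\gamma e^{-\gamma(T-t)}p(t)^k\,dt$. Exchanging the integrals,
\[
\int_{2\tau}^\infty G(T,u)^k\,dT\leqslant y_0^k\tau e^{-\gamma\tau}+\int_\tau^\infty y^ke^{-kY}dt .
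\]
Fix $\beta>0$ and choose $\varepsilon$ such that $ay^k\leqslant(1+\beta)\delta(y)$ on $[0,\varepsilon]$. At the times when $y>\varepsilon$ we have $Y\geqslant\delta_\varepsilon t$. At the other times, $ay^k\leqslant(1+\beta)\dot Y$. Therefore
\[
\int_\tau^\infty y^ke^{-kY}dt\leqslant\frac{y_0^k}{k\delta_\varepsilon}e^{-k\delta_\varepsilon\tau}+\frac{1+\beta}{ka}e^{-kY(\tau)} .
\]
By Lemma \ref{le:asym}, and since $\beta$ is arbitrary,
\[
\limsup_{\tau\to\infty}\ \sup_u\int_{2\tau}^\infty G(T,u)^k\,dT\leqslant\frac{e^{-kY_0}}{ka},\qquad \lim_{T\to\infty}TW(T)^k=\frac{e^{-kY_0}}{eka}.
\]
This proves \eqref{eq:budget}. By \eqref{eq:ratio}, the integral in \eqref{eq:budget} is at least $(1-O(\sqrt{z_0}))R(u)^k\log(T_1/(2\tau))$. For fixed $\tau$ the logarithm is equivalent to $\log L$, so we conclude by letting $z_0\to0$ and then $\tau\to\infty$.
\end{proof}

\subsection{An Asymptotically Optimal Feedback}

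We use the following functions of the state:
\[
\lambda=\log\frac{s_{in}-s-x}x,\qquad d=\mu(s_{in},0)-\mu(s+x,0),\qquad q=\frac{\lambda d}{\mu(s_{in},0)} .
\]
Along the trajectories, $d=\delta(m)$. Since $\lambda/\gamma$ estimates the remaining duration of the start-up, $q$ estimates the logarithmic growth that would be missed if feeding stopped now.

\begin{defn}
The \emph{start-up feedback} is
\[
\Psi(s,x)=\left|\begin{array}{ll}
\min\big(u_{\max},\ d\log(q\log\lambda)\big)\quad&\text{if }\lambda>3\text{ and }q>1,\\
0&\text{if }\lambda>3\text{ and }q\leqslant1,\\
\psi_{\bar s}&\text{if }\lambda\leqslant3 .
\end{array}\right.
\]
\end{defn}

The first expression is locally Lipschitz, $\lambda$ always decreases, and $q$ decreases when $u=0$. There is thus exactly one closed-loop solution that never returns to an earlier line of this definition, and this is the solution that we consider.

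\begin{proposition}\label{pr:main}
Under Assumption \ref{as:k}, as $z_0\to0$,
\[
R(\Psi)\sim R^*\sim\Big(\frac e{\log\log(1/z_0)}\Big)^{1/k}.
\]
\end{proposition}

\begin{proof}
Let $\ell=\log L$. In view of Proposition \ref{pr:upper}, it is enough to prove that $\liminf\ell R(\Psi)^k\geqslant e$. The terms $o(1)$ below refer to $z_0\to0$ and are uniform in time.

On $[0,T_1]$, Lemma \ref{le:rel} gives $\lambda=L-\gamma t+Y+o(1)$. As $\lambda$ decreases, $L/3\leqslant\lambda\leqslant L$ on this interval. Initially $q>1$. Let $t_d$ be the first time at which $q=1$, or $T_1$ if that comes earlier, and set
\[
w=\log(L\ell y^k),\qquad\text{so that}\quad\dot w=-ku,\quad w(0)\sim\ell .
\]
We have $\delta(m)\asymp y^k$. On $[0,t_d]$, where $q\geqslant1$, it follows that for some constant $C_0$
\begin{equation}\label{eq:w}
y^k\geqslant c/L,\qquad w\geqslant\log\ell-C,\qquad|\log(q\log\lambda)-w|\leqslant C_0 .
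\end{equation}
In particular $w\to\infty$ uniformly. From the definition of $\Psi$, on $[0,t_d]$,
\begin{equation}\label{eq:u}
u\leqslant\delta(m)(w+C_0),\qquad 1\leqslant\frac u{u_{\max}}+\frac u{\delta(m)(w-C_0)} .
\end{equation}
We will also use the identity
\begin{equation}\label{eq:clock}
\frac d{dt}\,\frac1{y^kw}=\frac{ku}{y^kw}\Big(1+\frac1w\Big).
\end{equation}

\emph{Step 1: feeding stops early.} The last term of \eqref{eq:u} is at most a constant times \eqref{eq:clock}. Integrating and using \eqref{eq:w},
\[
t_d\leqslant\frac1{u_{\max}}\log\frac{y_0}{y(t_d)}+\frac C{y(t_d)^kw(t_d)}\leqslant C\ell+\frac{CL}{\log\ell}=o(L).
\]
Thus $t_d<T_1$ and $q(t_d)=1$, which gives
\begin{equation}\label{eq:td}
y(t_d)^k\asymp\delta(y(t_d))\asymp1/L .
\end{equation}
As $u$ is bounded, this also shows that $t_d\to\infty$.

Let $v$ be the control generated by $\Psi$ on $[0,t_d]$, extended by $0$. After $t_d$ we have $m=o(1)$. So $\lambda$ reaches $3$ before $x$ reaches $x_c$, and $s=s_{in}-m-x>\bar s$ as long as $x\leqslant x_c$. The feedback therefore stays at $0$ until $x=x_c$, and it generates the completion $\hat v$. From now on, $p$ is associated with $v$, and we set
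\[
F(t)=ka\,t\,e^{kY_0}p(t)^k .
\]

\emph{Step 2: the growth missed while feeding.} Multiply the second inequality of \eqref{eq:u} by $\delta(m)$ and integrate. Since $\dot m=-um$, $m\leqslant y_0$ and $\dot w=-ku$, we get for $t\leqslant t_d$
\[
\int_0^t\delta(m)\leqslant Y_0+\frac1k\log\frac{w(0)-C_0}{w(t)-C_0}.
\]
As $y-m=z_0y$, the left side differs from $Y(t)$ by $O(z_0L)$. Hence
\begin{equation}\label{eq:F}
F(t)\geqslant(1-o(1))\,\frac{ka\,t\,y^kw}\ell\quad\text{on }[0,t_d].
\end{equation}

\emph{Step 3: the biomass washed out while feeding.} Fix $\beta\in(0,1)$ and choose $\varepsilon\in(0,y_0)$ such that $\delta(y)\leqslant(1+\beta)ay^k$ on $[0,\varepsilon]$. For small $z_0$, the feedback equals $u_{\max}$ as long as $y\geqslant\varepsilon$. So $y$ reaches $\varepsilon$ at a time that does not depend on $z_0$. By \eqref{eq:u}, the derivative \eqref{eq:clock} is at most $(1+o(1))k\delta(m)/y^k$. This quantity is bounded, and it is at most $(1+2\beta)ka$ once $y\leqslant\varepsilon$. Therefore
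\[
\frac1{y^kw}\leqslant C_\beta+(1+2\beta)ka\,t\quad\text{on }[0,t_d],
\]
with $C_\beta$ independent of $z_0$. By \eqref{eq:F}, there is $t_\beta$ independent of $z_0$ such that, for small $z_0$,
\begin{equation}\label{eq:Fb}
F(t)\geqslant\frac1{(1+4\beta)\ell}
\end{equation}
for all $t\in[t_\beta,t_d]$.

\emph{Step 4: the phase without feeding.} For $t\geqslant t_d$ we have $p(t)=p(t_d)e^{-\delta(y(t_d))(t-t_d)}$. From \eqref{eq:w}, \eqref{eq:td} and \eqref{eq:F}, we get $p(t_d)^k\geqslant c\log\ell/(L\ell)$ and then
\begin{equation}\label{eq:reserve}
F(t)\geqslant c\,\frac{\log\ell}\ell\quad\text{on }[T_1,AL].
\end{equation}
So \eqref{eq:Fb} holds at $t_d$ and at $T_1$. Since $\log F$ is concave on $[t_d,\infty)$, \eqref{eq:Fb} holds on all of $[t_\beta,T_1]$.

\emph{Step 5: conclusion.} By Lemmas \ref{le:lin}(b) and \ref{le:asym}, we may enlarge $t_\beta$, independently of $z_0$, so that $(G(T,v)/W(T))^k\geqslant(1-\beta)eF(T)$ for $T\geqslant t_\beta$. With \eqref{eq:ratio} and \eqref{eq:Fb},
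\[
\Big(\frac{J(T,\hat v)}{V(T)}\Big)^k\geqslant(1-o(1))\,\frac{1-\beta}{1+4\beta}\,\frac e\ell\quad\text{for }T\in[t_\beta,T_1].
\]
The other horizons give larger bounds when $z_0$ is small. For $T\leqslant t_\beta$ we have $p/P\geqslant e^{-(u_{\max}+\gamma)t_\beta}$, so by Lemma \ref{le:lin}(c) and \eqref{eq:ratio} the ratio is bounded below independently of $z_0$. For $T\geqslant T_1$, Lemmas \ref{le:comp} and \ref{le:asym} and \eqref{eq:reserve} give $(J/V)^k\geqslant c(\log\ell)/\ell$. We conclude by letting $z_0\to0$ and then $\beta\to0$.
\end{proof}

\begin{remark}
The feedback $\Psi$ ends with $\psi_{\bar s}$, so it also brings the reactor asymptotically to the best steady state $(s,z)=(\bar s,1)$. Proposition \ref{pr:main} is a limit law and should not be read as a numerical approximation: $e/\log L$ is smaller than $1$ only for $z_0$ below about $2.6\cdot10^{-7}$.
\end{remark}

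\section{General Growth Functions and Uniform Bounds}\label{sec:general}

We now drop Assumption \ref{as:k}, and first keep the growth function fixed.

\begin{proposition}\label{pr:general}
\begin{enumerate}
\item[(i)] If the maximum of $\mu(\cdot,0)$ on $[s_0,s_{in}]$ is reached at some point other than $s_{in}$, then $\liminf_{z_0\to0}R^*>0$.
\item[(ii)] In all cases, $R^*\geqslant c(\log L)/L$ for small $z_0$.
\item[(iii)] For any function $\omega$ with $\omega(L)\to\infty$ as $L\to\infty$, there are data, with $\mu$ a non-decreasing Lipschitz function of $s$ alone, such that
\[
\liminf_{z_0\to0}\frac{R^*L}{\omega(L)\log L}=0 .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
In case (i), $\delta(b)=0$ for some $b\in(0,y_0]$. With the control $v_b$, the function $p$ is bounded below by a positive constant. As $P\leqslant y_0$, Lemma \ref{le:comp} gives the result.

For (ii), we may thus suppose that $\delta(0)=0$, so that $\delta(y)\leqslant\kappa y$ for some $\kappa>0$. By Lemma \ref{le:lin}, the control $v_b$ gives
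\[
p(t)/P(t)\geqslant e^{-Y_0}be^{-t\delta(b)}/g(t).
\]
The function $\log g$ is convex, being a supremum of affine functions. The right side is therefore smallest on $[0,AL]$ at an endpoint, and
\begin{equation}\label{eq:ends}
\min_{[0,AL]}\frac pP\geqslant e^{-Y_0}\min\Big(\frac b{y_0},\ \frac{be^{-AL\delta(b)}}{g(AL)}\Big).
\end{equation}
If $g(AL)\geqslant L^{-1/2}$, we take for $b$ a maximizer in the definition of $g(AL)$. Then $b\geqslant L^{-1/2}$ and the last quotient equals $1$. Otherwise we take $b=(\log L)/(2\kappa AL)$. Then $e^{-AL\delta(b)}\geqslant L^{-1/2}>g(AL)$ and the last quotient is at least $b$. In both cases \eqref{eq:ends} is at least $c(\log L)/L$, and $v_b$ vanishes after a time $O(\log L)$, so that Lemma \ref{le:comp} applies.

Point (iii) is proved in the Appendix.
\end{proof}

The constant in (ii) depends on the data. Under a concavity condition, one can obtain the order $1/\log L$ with an absolute constant, which we have not tried to optimize.

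\begin{proposition}\label{pr:concave}
Suppose that $\mu$ depends only on $s$ and is concave and non-decreasing on $[0,s_{in}]$. Then, for all $s_0\in(0,s_{in})$ and all $z_0\leqslant1/10$,
\[
R^*\geqslant\frac1{2000\log(3+L)} .
\]
\end{proposition}

\begin{proof}
By a change of units, $s_{in}=1$ and $\mu(1)=1$, so that $u_{\max}>1$. The function $\delta(y)=1-\mu(1-y)$ is convex on $[0,1]$, with $\delta(0)=0$ and $\delta(1)=1$. Thus $\delta(y)/y$ is non-decreasing and $\delta(y)\leqslant y$. Define
\[
\delta(\zeta(t))=\frac1{2+t},\qquad f(t)=\min(y_0,\zeta(t)),\qquad\sigma(t)=\mu(1-y_0e^{-u_{\max}t}).
\]
The function $\zeta$ decreases, while $(2+t)\zeta=\zeta/\delta(\zeta)$ does not decrease. Hence $\log f$ is non-increasing and $\frac12$-Lipschitz.

We first bound the flow rate of any control. If $b=j\zeta(t)\leqslant1$ with $j\geqslant1$, then $t\delta(b)\geqslant j-2$, so $be^{-t\delta(b)}\leqslant je^{2-j}\zeta(t)\leqslant e\zeta(t)$. It follows that $g\leqslant ef$. By \eqref{eq:s} and the monotonicity of $\mu$, we have $x\leqslant\tilde x$ and $\mu(s)\leqslant\sigma$. With Lemma \ref{le:lin}(d),
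\begin{equation}\label{eq:flow}
\mu(s(t))x(t)\leqslant\min\big(1,\ z_0e^{t+1}f(t)\sigma(t)\big).
\end{equation}

We now build a control. Let $\varepsilon=1/(2\log(3+L))\leqslant1/2$. Until the time $t_1$ at which $z=1/2$, we make $h=1-s$ follow
\[
h(t)=\max\big(y_0e^{-u_{\max}t/2},\ \varepsilon f(t)\big).
\]
By \eqref{eq:var}, this requires $u=\mu z-\dot h/h$, which lies in $[0,(1+u_{\max})/2]$ and is admissible. We have $1-h\geqslant\frac12(1-y_0e^{-u_{\max}t})$, so $\mu(s)\geqslant\sigma/2$ by concavity. Also $\delta(h)\leqslant e^{-t/2}+\varepsilon/(2+t)$, and $\dot\lambda=-\mu$ gives, for $t\leqslant t_1$,
\[
1\geqslant\frac z{1-z}\geqslant z_0\exp\big(t-2-\varepsilon\log(1+t/2)\big)\geqslant z_0e^{3t/4-2}.
\]
Hence $1+t_1/2\leqslant3+L$, and so $\varepsilon\log(1+t/2)\leqslant1/2$ on $[0,t_1]$. Using the middle inequality again,
\[
x=hz\geqslant\tfrac12\varepsilon z_0e^{t-5/2}f(t)\quad\text{on }[0,t_1].
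\]

After $t_1$ we apply $\psi_{1/2}$. Since $t_1\geqslant\lambda(0)\geqslant\log9>2$, we have $h(t_1)\leqslant1/2$. Thus $u=0$ until the time $t_2$ at which $h=1/2$. On $[t_1,t_2]$ we have $\mu\geqslant1/2\geqslant\sigma/2$ and $\dot h=\mu zh\geqslant h/4$. Therefore $\int_{t_1}^{t_2}\delta(h)\leqslant\int_{t_1}^{t_2}h\leqslant2$, and $x(t)\geqslant x(t_1)e^{t-t_1-2}$. Altogether,
\[
\mu(s)x\geqslant\tfrac14\varepsilon z_0e^{t-9/2}f\sigma\quad\text{on }[0,t_2],\qquad\mu(s)x\geqslant\tfrac18\quad\text{on }[t_2,\infty).
\]
Comparing with \eqref{eq:flow} gives $R^*\geqslant\frac14e^{-11/2}\varepsilon$, and $8e^{11/2}<2000$.
\end{proof}

Without concavity, no bound in terms of $z_0$ alone is possible.

\begin{proposition}\label{pr:none}
Let $s_{in}=1$, $s_0=7/8$ and fix $z_0\leqslant e^{-5}$. There are Lipschitz functions $\mu_N(s)$ and maximal dilution rates satisfying Assumptions \ref{as:mu} and \ref{as:umax}, with $\mu_N(s)(1-s)$ strictly increasing and then strictly decreasing, for which $R^*\to0$ as $N\to\infty$.
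\end{proposition}

The proof is given in the Appendix.

\begin{remark}
These data satisfy Assumptions 1--3 of \cite{HRR}, if $\mu_N$ is extended by a constant for $s>1$. Propositions 6--8 of that paper would then give $R(\psi_{\bar s})\geqslant z_0$. The statement that fails is Proposition 8, on the optimality of the most rapid approach for the auxiliary problem. Its proof compares the solutions of the equation for $s$ as if that equation were scalar, although $z$ depends on the control. When $s_0>\bar s$, feeding first can make $z$ grow faster and bring $s$ down to $\bar s$ sooner than $u=0$ does. The frames in Propositions 6 and 7 of \cite{HRR} are not affected.
\end{remark}

\section{Application to the Monod, Haldane and Contois Functions}\label{sec:appli}

The functions
\[
\mu_M(s)=\frac{\mu_{\max}s}{K_s+s},\qquad\mu_H(s)=\frac{\bar\mu s}{K_s+s+s^2/K_i},\qquad\mu_C(s,x)=\frac{\mu_{\max}s}{K_sx+s}
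\]
satisfy Assumption \ref{as:mu}. The Monod function is concave with $\mu_M'>0$. The Haldane function has a non-degenerate maximum at $\hat s=\sqrt{K_sK_i}$. It is concave with $\mu_H'>0$ before $\hat s$, and it decreases afterwards. For the Contois function, $\mu_C(\cdot,0)$ is constant. Propositions \ref{pr:main} and \ref{pr:general}(i) thus give the following, for every fixed $s_0\in(0,s_{in})$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
Growth function & Behavior as $z_0\to0$\\ \hline
Monod, or Haldane with $s_{in}<\hat s$ & $R^*\sim e/\log\log(1/z_0)$\\
Haldane with $s_{in}=\hat s$ & $R^*\sim\sqrt{e/\log\log(1/z_0)}$\\
Contois, or Haldane with $s_{in}>\hat s$ & $\liminf R^*>0$
\end{tabular}
\end{center}

Proposition \ref{pr:concave} applies to the first two lines, and the first line shows that its order is optimal.

For the Monod and Haldane functions, the feedbacks proposed in \cite{HRR} all reduce to $\psi_{\bar s}$. In the Haldane case $\bar s<\hat s$, since $\mu_H'(\bar s)(s_{in}-\bar s)=\mu_H(\bar s)>0$. We end by showing that such a feedback can be far from the best ratio.

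\begin{proposition}\label{pr:set}
Fix $s^*\in(0,s_{in})$ and let $s_1=\max(s_0,s^*)$. Suppose that $\mu=\mu_M$, or that $\mu=\mu_H$ and $s_1<\hat s$. Then $\alpha=1-\mu(s_1)/\gamma$ is positive and, for small $z_0$,
\[
R(\psi_{s^*})\leqslant Cz_0^\alpha\log(1/z_0).
\]
\end{proposition}

\begin{proof}
The function $\mu$ increases strictly up to a point beyond $s_1$, and $s_1<s_{in}$, so $\alpha>0$. Under $\psi_{s^*}$ we have $s\leqslant s_1$, hence $J(T,\psi_{s^*})\leqslant x_0e^{\mu(s_1)T}$. Choose $T$ such that $z_0e^{\gamma T}$ is a small fixed constant. Then $J(T,\psi_{s^*})\leqslant Cz_0^\alpha$, while $V(T)\geqslant cP(T)$ by Lemmas \ref{le:lin}(b) and \ref{le:rel}. If $\delta(0)=0$, then \eqref{eq:vb} with $b=1/T$ gives $P(T)\geqslant c/L$. Otherwise $P(T)\geqslant c$, as in the proof of Proposition \ref{pr:general}(i).
\end{proof}

\section{Conclusions}

For a Monod chemostat, no control keeps a fixed fraction of the optimal biogas production for all horizons as the inoculum vanishes. The unavoidable loss is however only an iterated logarithm, with the constant $e$ for all parameter values. The power law loss of a fixed set-point is thus due to the choice of controller. It is avoided by a feedback that first dilutes the culture progressively, then lets it grow in batch, and only then regulates the substrate.

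We have only treated initial conditions with $z_0<1$. The case $z_0>1$, and the exact limiting behavior of $R^*$ when it stays bounded away from zero, are not determined here.

\section*{Appendix: Two Examples}

\begin{proof}[Proof of Proposition \ref{pr:general}(iii)]
Take $s_{in}=1$, $s_0=1/2$ and $u_{\max}=2$. Let $b_1=1/4$ and $0<b_{n+1}\leqslant b_n^2$, and put
\[
L_n=\frac6{b_{n+1}}\log\frac1{b_{n+1}} .
\]
We choose each $b_{n+1}$ so small that $\omega(L_n)\geqslant n/b_n$. Let $\delta(0)=0$, $\delta(1)=1$ and $\delta=b_{n+1}$ on $[2b_{n+1},b_n]$, with affine interpolation on the remaining intervals. Then $\delta$ is non-decreasing and Lipschitz, with $\delta(y)\leqslant y$. We take $\mu(s)=1-\delta(1-s)$, so that $\gamma=1$.

Let $L=L_n$, and write $b=b_{n+1}$ and $H=\log(1/b)$. Then $bH\leqslant1$ and $T_1=3H/b$. Since $\delta(b_n)=b$ and $\delta(b)\leqslant b^2$, Lemma \ref{le:lin} gives
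\[
W(t)\geqslant c\max\big(b_ne^{-bt},\ be^{-b^2t}\big)\quad\text{for }t\geqslant1 .
\]
Consider any control and let $T=2H/b$. As long as $y\geqslant2b$, we have $Y(t)\geqslant bt$ and $p(t)\leqslant e^{-bt}$.

If $y(T)\geqslant2b$, Lemma \ref{le:lin}(b) gives $G(T,u)\leqslant2e^{-bT}=2b^2$, whereas $W(T)\geqslant cb$. Otherwise $y(t_0)=2b$ for some $t_0<T$, and $p\leqslant2be^{-bt_0}$ after $t_0$. Then
\[
G(t_0+H,u)\leqslant2e^{-H}e^{-bt_0}+2be^{-bt_0}=4be^{-bt_0},\qquad W(t_0+H)\geqslant cb_ne^{-bt_0}.
\]
Both horizons are at most $T_1$, and $H\leqslant\log L_n$. By \eqref{eq:ratio}, for large $n$,
\[
R^*\leqslant\frac{Cb}{b_n}\leqslant\frac{C\log L_n}{b_nL_n}\leqslant\frac Cn\,\frac{\omega(L_n)\log L_n}{L_n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:none}]
Write $h=1-s$. For $N\geqslant8$, let $\phi_N(h)=\min(\sqrt N\,h,\sqrt h)$ on $[0,1/4]$. Extend it affinely on $[1/4,1/2]$ and on $[1/2,1]$, with $\phi_N(1/2)=N$ and $\phi_N(1)=0$. We take $\mu_N(1-h)=\phi_N(h)/h\leqslant4N$ and $u_{\max}=N^2$. These data satisfy the assumptions in the statement. The flow rate is $z\phi_N(h)$, and
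\[
\dot h=z\phi_N(h)-uh,\qquad h(0)=1/8 .
\]

Fix $\beta\in(0,1/16]$. We first show that $V(1+\beta)\to\infty$ as $N\to\infty$. Apply $u_{\max}$ until $h=1/N$, which takes a time $o(1)$, and then apply $u=0$. From then on $m=(1-z)h\leqslant1/N$, so $z\geqslant\max(z_0,1-1/(Nh))$. By dominated convergence, the time needed to reach $h=1/4$ is
\[
\int_{1/N}^{1/4}\frac{dh}{z\sqrt h}=1+o(1).
\]
Going on to $h=1/2$ takes a time at most $\int_{1/4}^{1/2}dh/(z_0\phi_N)=o(1)$. Holding $h=1/2$ then gives a flow rate of at least $z_0N$, which proves the claim.

Now consider any control. If $h<1/4$ on $[0,1+\beta]$, the flow rate is at most $1/2$ on this interval, and $R(u)\leqslant1/V(1+\beta)$.

Otherwise, let $t_a\leqslant1+\beta$ be the first time at which $h=1/4$, and set
\[
\Phi=2\sqrt h\,\chi(z),\qquad\chi(z)=\min\Big(1,\ \frac14\log\frac z{z_0}\Big).
\]
Note that $\chi(z)=1$ for $z\geqslant1/2$, because $z_0\leqslant e^{-5}$. On $[0,t_a]$ we have $\dot h\leqslant z\sqrt h$ and $0\leqslant\dot z\leqslant z(1-z)/\sqrt h$. Hence, almost everywhere,
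\[
\dot\Phi\leqslant z+\frac{1-z}2=1-\frac{1-z}2 .
\]
We have $\Phi(0)=0$. Since $m\leqslant1/8$, we also have $z(t_a)\geqslant1/2$ and $\Phi(t_a)=1$. Therefore $t_a\geqslant1$ and $\int_0^{t_a}(1-z)\,dt\leqslant2\beta$. As $z$ increases, $z\geqslant1/2$ from time $4\beta$ on. On $[4\beta,1]$ it follows that $2\sqrt h=\Phi\leqslant t$, so that the flow rate is at most $t/2$. Consequently
\[
J(\sqrt\beta,u)\leqslant2\beta+\beta/4 .
\]
On the other hand, holding $h=1/8$ gives $V(\sqrt\beta)\geqslant z_0\sqrt{\beta/8}$. Thus $R(u)\leqslant7\sqrt\beta/z_0$.

The two cases give $\limsup_{N\to\infty}R^*\leqslant7\sqrt\beta/z_0$, and $\beta$ is arbitrarily small.
\end{proof}

\end{document}
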